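# A proof by two projections of the error estimate for weighted spline regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Hu's error estimate for weighted Tikhonov regularization with cubic splines and heteroscedastic noise. The estimate bounds the mean square error at the observation points for a function in $W^{2,2}(0,1)$. One orthogonal projection produces a comparison spline, and a second splits the penalized error exactly into a deterministic and a random part. The approximation constant improves from $9/8$ to $1/48$, and the noise need only be uncorrelated. Our noise term contains $\max_i w_i\sigma_i^2$, where $w_i$ are the weights and $\sigma_i^2$ the variances. The published term, with $\max_i\sigma_i^2$, follows when the weights are scaled to be at most one, and is false for arbitrary weights. When every mesh cell contains data, we also deduce integral-norm bounds for the function and its derivative.

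**Keywords:** cubic spline; heteroscedasticity; Tikhonov regularization; orthogonal projection

**Mathematics Subject Classification:** 41A15, 62G05, 62G08

## 1. Introduction

Consider observations

$$y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$

of an unknown function $f\in W^{2,2}(0,1)$ at points $x_i\in[0,1]$. The noise levels $\sigma_i=\sigma(x_i)>0$ may differ, and the $\varepsilon_i$ are uncorrelated with mean $0$ and variance $1$.

Recovering $f$ and $f'$ from such data is a standard task for spline smoothing [3, 4]. Penalized splines reduce its cost by using few knots [5], and their asymptotic theory is developed in [6, 7]. Zhang, Cheng and Zhong [2] obtained explicit finite-sample bounds for equal variances. Hu [1] introduced weights $w_i$ to handle unequal variances. His main result [1, Theorem 4] states that, with probability at least $1-\beta$, the error $e_N$ of the regularized solution satisfies

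$$\frac1N\sum_{i=1}^N e_N(x_i)^2\le \frac98\frac{w_{\max}}{w_{\min}}\rho_u d^4\|f''\|^2+\frac{\alpha}{w_{\min}}\|f''\|^2+\frac{\sigma_*^2(M+3)}{w_{\min}\beta N}. \tag{1.2}$$

Here $d=1/M$ is the mesh size, $\alpha$ is the regularization parameter, $\rho_u$ bounds the histogram of the $x_i$, $\sigma_*=\max_i\sigma_i$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

Two points about this statement need care.

- Hu denotes the left side by $\|e_N\|^2_{L^2(0,1)}$, a symbol that his Theorems 2 and 3 identify with the mean square at the observation points. We use that meaning. For the integral norm, the bound is false without a further assumption (Example 2).
- Multiplying the weights and $\alpha$ by a common factor preserves the solution and the first two terms of (1.2), but rescales the third. So (1.2) cannot hold for all weights (Example 1). In general, $\sigma_*^2$ must be replaced by the largest variance of the *weighted* noise, $\tau^2=\max_i w_i\sigma_i^2$.

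The argument of [1] follows that of [2]. It treats the deterministic part by combining quoted spline interpolation estimates with a sampling inequality. It treats the random part by inverting the penalty matrix, applying the Woodbury identity and diagonalizing. The penalty matrix is assumed positive definite in [1], although it annihilates affine functions. In [2] this obstacle is overcome by a perturbation and Fatou's lemma. Finally, adding the two squared bounds, as in (1.2), requires control of a cross term, which [1] does not discuss.

In this paper we replace all these steps by two orthogonal projections. We prove the estimate with $\tau^2$ and with $1/48$ in place of $9/8$, for all positive weights. This gives (1.2) as printed whenever $\tau\le\sigma_*$, in particular under the normalization $w_{\max}\le1$. The proof needs no spline basis, matrix inverse, eigenvalue or quoted approximation theorem, and the cross term is exactly zero.

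The ingredients are classical, and our contribution is to combine them. Writing a quadratic penalty as additional data is a familiar device in ridge regression [9, Section 4]. The orthogonal splitting of the error is the textbook analysis of unpenalized least squares [10, Chapter 11]. Estimating the error and the penalty together is the approach of [7, 8]. Our comparison spline is the complete cubic interpolant, defined through its best approximation property [11, Chapter V] as in [12, Section 3], and we bound its error by a Peano kernel.

Section 2 sets up the problem, and Section 3 completes the proof. Section 4 discusses the parameters, Section 5 gives the two counterexamples, and Section 6 treats the integral norm. Section 7 concludes.

## 2. Problem statement

### 2.1. Regularized solution

Fix an integer $M\ge1$, and let $d=1/M$ and $p_j=jd$ for $0\le j\le M$. Let $\mathcal S$ be the space of continuous functions on $[0,1]$ that are affine between consecutive knots $p_j$. The space of cubic splines is

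$$\mathcal V=\{g\in C^2[0,1]: g''\in\mathcal S\},\qquad \dim\mathcal V=M+3.$$

Fix weights $w_i>0$, with extreme values $w_{\min}$ and $w_{\max}$, and a parameter $\alpha\ge0$. The points, weights and parameters are nonrandom; for a random design independent of the noise, condition on the design. The regularized solution $f_N$ is any minimizer over $\mathcal V$ of

$$J(g)=\frac1N\sum_{i=1}^N w_i\big(g(x_i)-y_i\big)^2+\alpha\|g''\|^2 .$$

We write $e_N=f_N-f$ and $\|u\|_N^2=\frac1N\sum_i u(x_i)^2$. The noise-free version of $J$ is

$$Q(g)=\frac1N\sum_{i=1}^N w_i\big(g(x_i)-f(x_i)\big)^2+\alpha\|g''\|^2 .$$

### 2.2. The solution as a projection

Let $|\cdot|$ be the norm of the Hilbert space $\mathbb R^N\times L^2(0,1)$. With $c_i=\sqrt{w_i/N}$, put

$$Tg=\big((c_ig(x_i))_i,\ \sqrt\alpha\,g''\big),\qquad z=\big((c_if(x_i))_i,\ 0\big),\qquad \xi=\big((c_i\sigma_i\varepsilon_i)_i,\ 0\big).$$

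Then $J(g)=|Tg-z-\xi|^2$ and $Q(g)=|Tg-z|^2$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional subspace $T\mathcal V$. A minimizer of $J$ therefore exists, and every minimizer satisfies

$$Tf_N=\Pi(z+\xi). \tag{2.1}$$

## 3. Error estimation

**Definition 1.** Let $I_1=[0,d]$ and $I_j=(p_{j-1},p_j]$ for $2\le j\le M$. Let $N_j$ be the number of indices $i$ with $x_i\in I_j$. We denote by $\rho_u$ any upper bound for the histogram heights $N_j/(Nd)$.

This is the normalization of [2, Definition 3.1]. Formula (3.1) of [1] prints $Md$ in place of $Nd$. For $N\ge M$ that only enlarges $\rho_u$, so our bounds cover that reading too.

We begin with the deterministic part.

**Lemma 1.** *There is a spline $s\in\mathcal V$ such that*

$$\|s''\|\le\|f''\|\qquad\text{and}\qquad \|f-s\|_N^2\le\tfrac1{48}\rho_ud^4\|f''\|^2 .$$

*Proof.* Let $s''$ be the orthogonal projection of $f''$ onto $\mathcal S$ in $L^2(0,1)$, and set $s(0)=f(0)$, $s'(0)=f'(0)$. Put $u=f-s$. Then $u''\perp\mathcal S$, and both $\|s''\|$ and $\|u''\|$ are at most $\|f''\|$.

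Fix $x\in I_j$. Subtract from $t\mapsto(x-t)_+$ the element of $\mathcal S$ that agrees with it at the knots, and call the difference $\kappa$. It vanishes outside $I_j$. On $I_j$, the graph of $|\kappa|$ is a triangle of height $(x-p_{j-1})(p_j-x)/d\le d/4$, so $\|\kappa\|^2\le\frac d3(\frac d4)^2=d^3/48$. Taylor's formula and $u''\perp\mathcal S$ give

$$u(x)=\int_0^1(x-t)_+u''(t)\,dt=\int_{I_j}\kappa\,u''.$$

By the Cauchy–Schwarz inequality, $u(x)^2\le\frac{d^3}{48}\int_{I_j}(u'')^2$. Average over the observation points and use $N_j/N\le\rho_ud$. □

Next we separate and estimate the random part. Recall that $\tau^2=\max_iw_i\sigma_i^2$.

**Lemma 2.** *We have*

$$Q(f_N)=\min_{\mathcal V}Q+|\Pi\xi|^2\qquad\text{and}\qquad \mathbb E|\Pi\xi|^2\le\frac{\tau^2(M+3)}N .$$

*Proof.* By (2.1), $Tf_N-z=(\Pi z-z)+\Pi\xi$. The first summand is orthogonal to $T\mathcal V$ and has squared norm $\min_{\mathcal V}Q$. The second lies in $T\mathcal V$. Pythagoras' theorem gives the identity.

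For a unit vector $b=((b_i)_i,h)$, the uncorrelatedness of the noise gives

$$\mathbb E\langle\xi,b\rangle^2=\sum_{i=1}^N\frac{w_i\sigma_i^2}{N}\,b_i^2\le\frac{\tau^2}N .$$

Sum this over an orthonormal basis of $T\mathcal V$, which has at most $M+3$ elements. □

**Theorem 1.** *In the model (1.1), let $f\in W^{2,2}(0,1)$, $w_i>0$, $\alpha\ge0$ and $0<\beta\le1$. With probability at least $1-\beta$,*

$$\|e_N\|_N^2+\frac{\alpha}{w_{\min}}\|f_N''\|^2\le R:=\frac1{48}\frac{w_{\max}}{w_{\min}}\rho_ud^4\|f''\|^2+\frac{\alpha}{w_{\min}}\|f''\|^2+\frac{\tau^2(M+3)}{w_{\min}\beta N}. \tag{3.1}$$

*In particular, if $\tau\le\sigma_*$, then (1.2) holds with probability at least $1-\beta$.*

*Proof.* With $s$ from Lemma 1, Lemma 2 gives

$$w_{\min}\|e_N\|_N^2+\alpha\|f_N''\|^2\le Q(f_N)\le Q(s)+|\Pi\xi|^2\le\Big(\frac{w_{\max}\rho_ud^4}{48}+\alpha\Big)\|f''\|^2+|\Pi\xi|^2 .$$

By Markov's inequality, $|\Pi\xi|^2\le\tau^2(M+3)/(\beta N)$ with probability at least $1-\beta$. Divide by $w_{\min}$. □

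## 4. Parameter selection

The condition $\tau\le\sigma_*$ is only a choice of scale. Dividing the weights and $\alpha$ by $w_{\max}$ leaves $f_N$ and the bound (3.1) unchanged. Afterwards $w_{\max}=1$, and hence $\tau\le\sigma_*$. Thus (1.2) holds for every estimator considered in [1], once its objective is normalized in this way.

The weights recommended in [1] are $w_i=(k+\sigma_i)^{-2}$ with a constant $k>0$. They give $\tau=\sigma_*/(k+\sigma_*)$, so no rescaling is needed when $k+\sigma_*\ge1$.

Suppose that $f$ and $\beta$ are fixed and that $\rho_u$, $\sigma_*$, $w_{\max}$ and $1/w_{\min}$ stay bounded as $N\to\infty$. The choice of [1],

$$M\asymp N^{1/5},\qquad \alpha\asymp N^{-4/5}, \tag{4.1}$$

then gives $R=O(N^{-4/5})$.

## 5. Two illustrative examples

These examples justify the two points raised in the introduction. In both, the $\varepsilon_i$ are independent standard normal variables.

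**Example 1 (the noise term).** Take $f=0$, $\sigma_i=\sigma_*$ and $w_i=w$. Adding a constant to a spline does not change the penalty, so the values $f_N(x_i)$ have the same mean $\bar y$ as the data. Hence

$$\|e_N\|_N^2\ge\bar y^2=\sigma_*^2Z^2/N,$$

where $Z$ is standard normal. Inequality (1.2) therefore forces $Z^2\le(M+3)/(w\beta)$, an event whose probability tends to $0$ as $w\to\infty$.

The failure occurs even for the recommended weights. If $k=\sigma_*=0.01$, $M=10$ and $\beta=1/2$, then $w=2500$. The event becomes $Z^2\le0.0104$, which has probability less than $0.09$.

**Example 2 (the norm).** Take $M$ even, $N=M^2$, $x_i=i/(2N)$, $w_i=\sigma_i=1$, $\alpha=d^4$ and $\beta=1/4$. We may take $\rho_u=2$. All observation points lie in $[0,\frac12]$, so the functions $f=0$ and $f=(x-\frac12)_+^2$ produce the same data and the same $f_N$.

For both functions, the right side of (1.2) tends to $0$ as $M\to\infty$. Suppose that it bounded the integral norm $\|e_N\|^2$ with probability at least $3/4$ in both cases. The two events would intersect, and the triangle inequality would give $\|(x-\frac12)_+^2\|=o(1)$, which is absurd.

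## 6. Application to the integral norm and the derivative

A lower bound on the histogram excludes Example 2. Under such a bound, Theorem 1 controls integral norms as well, because it also bounds $f_N''$. The unweighted counterpart is [2, Theorem 3.16]. Nothing in this section is needed for Theorem 1.

**Corollary 1.** *Assume in addition that $M\ge3$, $\alpha>0$ and $N_j/(Nd)\ge\rho_l>0$ for all $j$. There is an absolute constant $C$ such that, with probability at least $1-\beta$,*

$$\|e_N\|^2+d^2\|e_N'\|^2\le C\Big(\frac1{\rho_l}+\frac{w_{\min}d^4}{\alpha}\Big)R .$$

*Proof.* Write $u=e_N$. In each $I_j$, choose an observation point $t_j$ at which $|u|$ is smallest. Then $d\sum_ju(t_j)^2\le\|u\|_N^2/\rho_l$. For $1\le j\le M-2$, put

$$K_j=[p_{j-1},p_{j+2}],\qquad A_j=|u(t_j)|+|u(t_{j+2})|+d\sqrt{3d}\,\|u''\|_{L^2(K_j)} .$$

Since $t_{j+2}-t_j\ge d$, the mean value theorem gives a point of $K_j$ where $d|u'|\le|u(t_j)|+|u(t_{j+2})|$. Integrating $u''$ from that point shows that $d|u'|\le A_j$ on $K_j$. Integrating $u'$ from $t_j$ then gives $|u|\le4A_j$ on $K_j$.

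The $K_j$ have length $3d$ and cover $[0,1]$, and each cell lies in at most three of them. Therefore

$$\|u\|^2+d^2\|u'\|^2\le51\,d\sum_{j=1}^{M-2}A_j^2\le153\Big(\frac2{\rho_l}\|u\|_N^2+9d^4\|u''\|^2\Big).$$

On the event (3.1), we have $\|u\|_N^2\le R$ and $\|u''\|^2\le2\|f_N''\|^2+2\|f''\|^2\le4w_{\min}R/\alpha$. □

Under (4.1) and the boundedness assumptions of Section 4, with $\rho_l$ bounded away from zero, we obtain $\|e_N\|^2=O(N^{-4/5})$ and $\|e_N'\|^2=O(N^{-2/5})$ with probability at least $1-\beta$.

## 7. Conclusions

The main estimate of [1] follows from projecting $f''$ onto the piecewise linear functions and projecting the augmented data onto the image of the spline space. Keeping the penalty in the error makes the deterministic and random parts orthogonal, and the random part is then bounded by the dimension. The result holds for arbitrary observation points and positive weights, with noise constant $\max_iw_i\sigma_i^2$. It gives the published inequality whenever $w_{\max}\le1$, which can always be arranged without changing the solution.
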